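# The Grounding Radius: Coordination Time of Pairwise-Coupled Agents on Every Network, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents works on coupled subtasks, each agent has a verifier for its own part, and a fixed network determines who can message whom. We determine, up to logarithmic factors, how many rounds the team needs to reach an approximate equilibrium, for every network and every pattern of coupling strengths. The model has pairwise couplings, finite action sets, exact verifiers, and unrestricted messages and local computation.

The answer is a flow parameter, the *grounding radius* $R$. For $N$ workers and slack $\eta$, the optimal number of rounds, in the worst case over payoffs, lies between $R(\eta/2)$ and $O((R(a)+1)\log^3N)$. Here $a=\eta/2$ when links are two-way and coupled workers are linked, $a=\eta/4$ on any two-way network, and $a=\Theta(\eta/\log N)$ on any directed network. The lower bound uses only two environments that one worker cannot distinguish. The upper bound uses random re-decomposition and a verifier gate that charges a rising price per edit. On connected two-way networks, a second protocol lets every worker settle within an $O(\log^2N)$ factor of one plus its own radius, measured at level $\Theta(\eta/\log^4N)$.

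## 1 Introduction

Multi-agent LLM systems divide a task among workers and connect them in chains, trees, groups or feed-forward pipelines. The subtasks are rarely independent. Repairing one module can break another, and the test that reveals the problem may belong to a distant worker.

Chen et al. (2026) model such teams as weakly coupled games. If each worker has at most $d_{\max}$ couplings of size at most $\kappa$, they obtain equilibrium slack $2d_{\max}\kappa$. Separately, they construct an *ambiguous pair* of environments that no text-only gate can distinguish, which shows that improvement needs a grounded signal. Neither result involves the communication network, and three questions remain. First, how much communication does a given team need to reach a smaller slack? Second, are ambiguous pairs the only obstruction, or can coordination be slow even when no such pair exists? Third, must a worker with an easy subtask wait for the hardest part of the team?

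We answer these questions with one parameter. A worker's *grounding radius* measures how far away a hidden payoff can be while still dictating its action through the couplings. Let $R(a)$ be the largest such radius at coupling level $a$. Let $T^*(\eta)$ be the optimal number of rounds for slack $\eta$, in the worst case over payoffs with the given coupling bounds. We assume pairwise couplings, finite action sets, exact verifiers, and unrestricted messages and local computation. If links are two-way and coupled workers are linked, then on every network

$$R(\eta/2)\;\le\;T^*(\eta)\;\le\;O\big((R(\eta/2)+1)\log^3N\big).$$

The same holds for arbitrary directed networks, unrelated to the couplings, after lowering the level on the right by a factor $O(\log N)$. Up to these factors, ambiguous pairs are the only obstruction, and verifier-gated decomposition is an optimal way to coordinate.

Our contributions are: **(1)** this characterisation (Sec. 3.1); **(2)** an equivalence between ambiguous pairs and a flow condition, within a factor two in slack (Sec. 3.2); **(3)** a gated protocol that attains the upper bound and also guarantees stability against coalitions of every size (Secs. 3.3–3.4); **(4)** a worker-by-worker version for connected two-way networks, with an $O(\log^4N)$ loss in level (Sec. 3.5); and **(5)** explicit bounds for sparse teams and pipelines (Sec. 4).

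## 2 Related Work

**Multi-agent LLM theory.** We take the utility model and the idea of an ambiguous pair from Chen et al. (2026). Their verifier-gated reflection method, SRMA, can serve as our inner loop (Remark 1). Ilin and Richtárik (2026) analyse collaboration as block optimisation, with a verifier scoring proposals and a colouring selecting compatible ones. We ask for the optimal number of rounds over all protocols.

**Potential games and locality.** Our game is an exact potential game (Monderer and Shapley 1996). Babichenko and Tamuz (2016) bound the updates per player on slowly growing graphs, and Hirvonen et al. (2021) connect equilibria with distributed complexity.

The closest work is Balliu et al. (2025). They solve local potential problems on bounded-degree graphs in $O(\log^6N)$ randomised rounds, without advance knowledge of the graph. For locally optimal cuts at maximum degree $\Delta$, they prove bounds of $O(\Delta^2\log^6N)$ and $\Omega(\min\{\Delta,\sqrt N\})$. Repeated clustering with rising improvement thresholds is their idea, and Sec. 3.5 adapts their argument that a node, once safe, stays safe. Their bounds are worst-case over graphs, and the network equals the coupling graph. Ours apply to each network and coupling pattern separately, and allow one-way links and couplings between distant workers.

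**Universal optimality and decompositions.** Haeupler, Wajc and Zuzic (2021) obtain optimality on each known network for problems such as minimum spanning tree. Our forced sets are a flow analogue of contagion in networks (Morris 2000). The analysis uses the penalised objective of Ekeland (1974) and random ball carving (Linial and Saks 1993; Bartal 1996). Lemma 1 combines the standard device of charging a cut to its smaller side with a ball-intersection argument like that of Bernstein, Nanongkai and Wulff-Nilsen (2022).

## 3 Methodology

### 3.1 Problem Formulation: Coordination over a Network

Let $V=\{1,\dots,N\}$ with $N\ge2$, and put $\ell=\lceil\log_2N\rceil$. Fix *coupling budgets* $\kappa_{ij}=\kappa_{ji}\ge0$. Workers $i,j$ are *coupled* if $\kappa_{ij}>0$. For disjoint sets, write $w(A,A')=\sum_{i\in A,\,j\in A'}\kappa_{ij}$.

**Assumption 1 (Pairwise Coupling).** An *environment* consists of public finite action sets $\mathcal X_i$ and a utility

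$$U(x)=\sum_i u_i(x_i)+\sum_{i<j}\psi_{ij}(x_i,x_j),\qquad |\psi_{ij}|\le\kappa_{ij}.$$

The $u_i$ are arbitrary. Worker $i$'s *verifier* gives it exact access to $u_i$ and to the functions $\psi_{ij}$ involving $i$.

Let $h(x,y)$ be the number of workers whose actions differ in $x$ and $y$.

**Definition 1 (Equilibrium and Stability).** A profile $x$ is an *$\eta$-equilibrium* if no single worker can raise $U$ by more than $\eta$. It is *$\eta$-stable* if $U(y)-U(x)\le\eta\,h(x,y)$ for all $y$.

A stable profile is an equilibrium and has utility within $\eta N$ of the optimum. Deviations are measured in $U$, so a worker's payoff includes its couplings. Chen et al. use $u_i$ alone as the payoff and absorb the couplings into the slack.

**Definition 2 (Coordination Time).** Let $H$ be a directed graph on $V$. In each round, workers compute freely and send arbitrary messages along outgoing arcs. A protocol may depend on $H,\kappa,\eta$ and use shared randomness. We let $T^*(\eta)$ be the least number of rounds in which some protocol outputs an $\eta$-equilibrium with probability at least $2/3$ in every environment, or $\infty$ if there is none.

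An orchestrator that publishes a schedule in advance is modelled by the shared randomness. One that relays messages is a vertex of $H$. We call $H$ *two-way* if the reverse of every arc is also an arc.

Let $d(j,i)$ be the directed distance from $j$ to $i$. After $r$ rounds, worker $i$ can know only the verifiers in its *view* $I_r(i)=\{j:d(j,i)\le r\}$.

**Definition 3 (Grounding Radius).** For $a>0$, a set $S\subseteq V\setminus Z$ is *$a$-forced by $Z$* if

$$w\big(A,(S\cup Z)\setminus A\big)>a|A|\quad\text{for every nonempty }A\subseteq S.$$

The *grounding radius* $r_i(a)$ is the least integer $r\ge0$ such that $i$ lies in no set that is $a$-forced by $V\setminus I_r(i)$, or $\infty$ if there is none. Put $R(a)=\max_i r_i(a)$.

Informally, $S$ is forced when the couplings can carry more than $a$ units of flow from $Z$ to every member of $S$ at once, without leaving $S\cup Z$.

**Theorem 1 (Characterisation).** There is an absolute constant $C$ such that, under Assumption 1, for every $H$, $\kappa$ and $\eta>0$,

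$$R(\eta/2)\le T^*(\eta)\le C\,(R(a)+1)\,\ell^3,$$

where

1. $a=\eta/(400\ell)$ for arbitrary $H$;
2. $a=\eta/4$ if $H$ is two-way;
3. $a=\eta/2$ if $H$ is two-way and every coupled pair is adjacent.

The protocol for the upper bound outputs an $\eta$-stable profile with probability at least $1-1/(2N)$.

The proof occupies Secs. 3.2–3.4 and uses three elementary facts.

**Light subsets.** If $S$ is forced by $Z$ and $Z'\supseteq Z$, then $S\setminus Z'$ is forced by $Z'$. So the property defining $r_i(a)$ holds for all $r\ge r_i(a)$. For such $r$, put $Z=V\setminus I_r(i)$. Every $S$ with $i\in S\subseteq I_r(i)$ then has a nonempty subset $A$ with

$$w\big(A,(S\cup Z)\setminus A\big)\le a|A|.\tag{1}$$

Taking $S=\{i\}$ gives $w(\{i\},Z)\le a$.

**Interference.** Fix profiles $x,y$, and let $G(Q)=U(y_Q,x_{-Q})-U(x)$. Expanding $U$ gives

$$G(Q)=\sum_{i\in Q}G(\{i\})+\sum_{\{i,j\}\subseteq Q}J_{ij},\qquad|J_{ij}|\le4\kappa_{ij},\tag{2}$$

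where $J_{ij}=\psi_{ij}(y_i,y_j)-\psi_{ij}(y_i,x_j)-\psi_{ij}(x_i,y_j)+\psi_{ij}(x_i,x_j)$.

**Surplus and gap.** For a price $\lambda\ge0$, define

$$\sigma_{x,\lambda}(y)=U(y)-U(x)-\lambda h(x,y),\qquad g(x,\lambda)=\max_y\sigma_{x,\lambda}(y)\ge0.$$

The triangle inequality for $h$ gives $\sigma_{x,\lambda}(x')+\sigma_{x',\lambda}(y)\le\sigma_{x,\lambda}(y)$. Hence

$$g(x',\lambda)\le g(x,\lambda)-\sigma_{x,\lambda}(x').\tag{3}$$

In particular, every maximiser of $\sigma_{x,\lambda}$ is $\lambda$-stable. This is the finite form of Ekeland's principle.

### 3.2 Why the Radius Is Necessary: Ambiguous Pairs from Flows

Let $i\notin Z$. Two environments with the same action sets form an *$\eta$-ambiguous pair for $(i,Z)$* if

- every worker outside $Z$ has the same verifier in both, and
- no action of $i$ occurs both in an $\eta$-equilibrium of the first and in an $\eta$-equilibrium of the second.

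**Theorem 2 (Grounding Lower Bound).** If $i$ lies in a set that is $a$-forced by $Z$, there is a $2a$-ambiguous pair for $(i,Z)$ with binary actions.

Consequently, fix any protocol and any $t<r_i(\eta/2)$. In some environment, with probability at least $1/2$, the action of $i$ after $t$ rounds belongs to no $\eta$-equilibrium.

*Proof.* Let $S\ni i$ be forced. By finiteness, there is $a'>a$ with $w(A,(S\cup Z)\setminus A)\ge a'|A|$ for all $A\subseteq S$.

Give each pair $j,l\in S\cup Z$ capacity $\kappa_{jl}$ in both directions. Treat $Z$ as the source, and join each member of $S$ to a sink with capacity $a'$. A cut with $A\subseteq S$ on the sink side has capacity

$$w\big(A,(S\cup Z)\setminus A\big)+a'|S\setminus A|\ge a'|S|.$$

By the max-flow min-cut theorem, there is a flow $f\ge0$ among the workers in which each member of $S$ receives exactly $a'$ more than it passes on. Cancel cycles so that its support is acyclic. Then $f_{jl}+f_{lj}\le\kappa_{jl}$.

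Use actions $\pm1$, and let $M=\eta'+\sum_{j<l}\kappa_{jl}$ with $\eta'=2a$. For $\zeta\in\{\pm1\}$, define

$$\psi_{jl}=(f_{jl}+f_{lj})\,x_jx_l,\qquad u_j=\begin{cases}\zeta Mx_j&j\in Z,\\0&j\notin Z.\end{cases}$$

Only the verifiers in $Z$ depend on $\zeta$.

In any $2a$-equilibrium, every worker in $Z$ plays $\zeta$, since otherwise switching would gain at least $4a$. Suppose some worker in $S$ plays $-\zeta$, and take the first such $j$ in a topological order of the flow. All workers sending flow to $j$ play $\zeta$. Switching $j$ therefore gains at least

$$2\Big(\sum_l f_{lj}-\sum_l f_{jl}\Big)=2a'>2a,$$

a contradiction. Thus $x_i=\zeta$ in every $2a$-equilibrium.

For the consequence, take $a=\eta/2$ and $Z=V\setminus I_t(i)$. The action of $i$ after $t$ rounds has the same law in both environments. In one of them it differs from $\zeta$ with probability at least $1/2$. ∎

This proves the lower bound in Theorem 1. Larger action sets and more elaborate payoffs cannot produce substantially stronger pairs.

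**Proposition 1 (Every Ambiguous Pair Contains a Flow).** If a $4a$-ambiguous pair for $(i,Z)$ exists, then $i$ lies in a set that is $a$-forced by $Z$.

*Proof.* Let the utilities be $U$ and $U'$, and let $x$ maximise $U$. Among the maximisers of $U'(\cdot)-4a\,h(x,\cdot)$, let $y$ be closest to $x$. By (3), $y$ is $4a$-stable for $U'$. Hence $i$ belongs to $S=\{j\notin Z:y_j\ne x_j\}$.

Take a nonempty $A\subseteq S$ and consider switching it from $x_A$ to $y_A$. The terms involving $A$ are the same in $U$ and $U'$. When the others play $x$, the switch gains at most $0$. When they play $y$, it gains more than $4a|A|$, by the choice of $y$. By (2), these gains differ by at most $4w(A,(S\cup Z)\setminus A)$. So $S$ is $a$-forced. ∎

### 3.3 From Grounding to Decomposition

A small radius says that no single worker is missing decisive information. To act jointly, workers also need to hear from one another. Define the metric

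$$D(i,j)=\max\{d(i,j),d(j,i)\},$$

which may take the value $\infty$. All diameters below refer to $D$. The *cut weight* of a partition is the total budget of the pairs it separates.

**Lemma 1 (Every Subteam Decomposes).** Let $r\ge R(a)$ be finite. Every $W\subseteq V$ has a partition into pieces of diameter at most $3r$ with cut weight at most $a(1+\ell)|W|$. If $H$ is two-way, the bound improves to $a|W|$.

*Proof.* For each $i\in W$, apply (1) to $S=W\cap I_r(i)$. This gives a nonempty $A_i\subseteq W\cap I_r(i)$ with $w(A_i,W\setminus A_i)\le a|A_i|$. If $H$ is two-way, $A_i$ has diameter at most $2r$, so we remove it as a piece and repeat.

For general $H$, we prove the bound $a|W|(1+\log_2|W|)$ by induction on $|W|\ge1$.

Suppose some $A_i$ has $|A_i|\le|W|/2$. Partition $A_i$ and $W\setminus A_i$ recursively, and charge the cut between them to $A_i$. Each member of $A_i$ pays at most $a(2+\log_2|A_i|)\le a(1+\log_2|W|)$. The other members satisfy the bound by induction.

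Otherwise, the view of every member of $W$ contains more than half of $W$. By double counting, some $c\in W$ lies in $I_r(j)$ for more than half of the $j\in W$. For each $l\in W$, the set $W\cap I_r(l)$ contains such a $j$, so $d(c,l)\le2r$. Every member of $A_c$ reaches $c$ in at most $r$ steps. Hence $A_c$ has diameter at most $3r$. Remove it as a piece, at cost at most $a|A_c|$, and apply induction to any remainder. ∎

We will apply Lemma 1 to the set of workers that ought to change their actions. The orchestrator does not know this set, so it draws blocks that are likely to contain any given piece.

**Lemma 2 (Random Blocks).** For integers $s,\rho\ge1$, there is a random family of disjoint *$(s,\rho)$-blocks* with these properties:

- each block lies within $D$-distance $\rho$ of some worker, its centre;
- distinct blocks are at $D$-distance more than $s$;
- any fixed nonempty set $P$ fails to lie inside a single block with probability at most $8\ell(\operatorname{diam}P+2s)/\rho+e^{-7\ell}$.

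*Proof.* Each worker $c$ draws an independent exponential variable $\xi_c$ of rate $\beta=8\ell/\rho$. Assign each worker $j$ to the cluster of the lowest-numbered $c$ with $D(c,j)\le\min\{\xi_c,\rho\}$. A block consists of those members of a cluster whose entire $s$-neighbourhood is in that cluster. The first two properties follow.

For the third, we may assume $P$ has finite diameter. Let $Y$ be its $s$-neighbourhood. Let $c$ be the first worker with $\xi_c\ge D(c,Y)$. Given the identity of $c$, the excess $\xi_c-D(c,Y)$ is exponential of rate $\beta$. It is below $\operatorname{diam}Y$ with probability at most $\beta(\operatorname{diam}P+2s)$.

Also, some radius exceeds $\rho$ with probability at most $Ne^{-8\ell}\le e^{-7\ell}$. Outside these two events, $Y$ lies in the cluster of $c$, so $P$ lies in its block. ∎

### 3.4 Priced Re-Decomposition: Verifier-Gated Coordination

Given a slack $\eta$ and an integer $r\ge1$, set

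$$k=8\ell-1,\qquad\varepsilon=\frac{\eta}{8\ell},\qquad b=\frac{\eta}{400\ell},\qquad\rho=16000\,r\ell^2.$$

We analyse the protocol under two conditions, which we verify in the proof of Theorem 1.

**(A)** Every $W\subseteq V$ has a partition into pieces of diameter at most $3r$ with cut weight at most $\eta|W|/2$.

**(B)** Every worker satisfies $w(\{i\},V\setminus I_r(i))\le b$.

For a block $B$, let $U_B$ be the sum of the terms of $U$ that involve $B$, omitting $\psi_{ij}$ when $i\in B$ and $j\notin B\cup I_r(i)$. The omitted terms depend on actions the block may not see. At profile $x$ and price $\lambda$, a revision $z$ that changes only members of $B$ has *score*

$$v_B(z)=U_B(z)-U_B(x)-(\lambda+6b)\,h(x,z).$$

Let $v_B^*$ be the largest score. It is nonnegative because $v_B(x)=0$.

> **Algorithm 1: Priced Re-Decomposition**
>
> 1. Partition $V$ as in (A). Each piece maximises the sum of the terms of $U$ lying wholly inside it. Call the result $x^0$.
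> 2. For $t=1,\dots,k$:
>    - Draw fresh $(r,\rho)$-blocks and set the price to $\lambda=t\varepsilon$.
>    - Each block chooses a revision of $x^{t-1}$ whose score is nonnegative and has expectation at least $\frac78v_B^*$. A maximiser will do.
>    - Commit all revisions simultaneously to obtain $x^t$.
> 3. Return $x^k$.

Step 1 takes $3r$ rounds. In each phase of step 2, workers learn the current actions in their views, report to their centres, and receive the revisions. This takes $r+2\rho$ rounds, so the total is $O(r\ell^3)$. All blocks can be drawn in advance, without access to any verifier.

**Lemma 3 (Scores Certify Joint Progress).** Assume (B). If revisions $z^B$ of the blocks are combined into $x'$, then

$$\sigma_{x,\lambda}(x')-12b\,h(x,x')\;\le\;\sum_Bv_B(z^B)\;\le\;\sigma_{x,\lambda}(x').$$

*Proof.* Under $z^B$, the terms omitted from $U_B$ change by at most $2b\,h(x,z^B)$. Hence

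$$4b\,h(x,z^B)\le\sigma_{x,\lambda}(z^B)-v_B(z^B)\le8b\,h(x,z^B).$$

If $i$ and $j$ lie in different blocks, then $D(i,j)>r$, so one lies outside the other's view. By (B), the total budget of such pairs in which both workers change is at most $b\,h(x,x')$. By (2),

$$\Big|\sigma_{x,\lambda}(x')-\sum_B\sigma_{x,\lambda}(z^B)\Big|\le4b\,h(x,x').$$

Combining the two displays proves the claim. ∎

Thus no phase lowers $U$. The next lemma shows that each price increase of $\varepsilon$ lets a phase halve the expected gap.

**Lemma 4 (Multiplicative Drift of the Gap).** Under (A) and (B),

$$\mathbb E\big[g(x^t,t\varepsilon)\mid x^{t-1}\big]\le\tfrac12\,g\big(x^{t-1},(t-1)\varepsilon\big).$$

*Proof.* Write $x=x^{t-1}$, $\lambda=t\varepsilon$ and $g=g(x,\lambda)$. Fix a maximiser $y$ of $\sigma_{x,\lambda}$, independently of this phase's blocks, and let $S=\{i:y_i\ne x_i\}$. Evaluating $y$ at the previous price gives

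$$g+\varepsilon|S|\le g(x,\lambda-\varepsilon).\tag{4}$$

For $Q\subseteq S$, write $\sigma(Q)=\sigma_{x,\lambda}(y_Q,x_{-Q})$. Partition $S$ as in (A), with cut weight $K\le\eta|S|/2$. The union of the pieces with positive surplus has surplus at most $g$. So (2) gives

$$\sum_P\max\{\sigma(P),0\}\le g+4K.$$

Call a piece *lost* if it lies in no single block. By Lemma 2, this has probability at most

$$\frac{8\ell\cdot5r}{\rho}+e^{-7\ell}\le\frac1{200\ell}=:p.$$

Let $Q$ be the union of the pieces that are not lost. By (2), $\sigma(S)-\sigma(Q)$ is the total surplus of the lost pieces plus the terms $J_{ij}$ between different pieces of which at least one is lost. Therefore

$$\mathbb E[\sigma(Q)]\ge g-p(g+4K)-2p\cdot4K\ge g-pg-6p\eta|S|.$$

Each block could move its part of $Q$ to $y$. The left inequality of Lemma 3 then gives

$$\mathbb E\Big[\sum_Bv_B^*\Big]\ge g-pg-(6p\eta+12b)|S|\ge g-pg-\tfrac12\varepsilon|S|,$$

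because $6p\eta+12b=0.06\,\eta/\ell\le\varepsilon/2$. By (3) and the right inequality of Lemma 3,

$$\mathbb E[g(x^t,\lambda)]\le g-\tfrac78\,\mathbb E\Big[\sum_Bv_B^*\Big]\le\big(\tfrac18+p\big)g+\tfrac12\varepsilon|S|\le\tfrac12\big(g+\varepsilon|S|\big).$$

Now apply (4). ∎

**Proposition 2 (Convergence).** Under (A) and (B), Algorithm 1 returns an $\eta$-stable profile with probability at least $1-1/(2N)$.

*Proof.* Step 1 maximises $U$ apart from terms of total budget at most $\eta N/2$. Hence $g(x^0,0)\le\eta N$. By Lemma 4 and Markov's inequality,

$$\Pr\big[g(x^k,k\varepsilon)\ge\varepsilon\big]\le\frac{\eta N2^{-k}}{\varepsilon}=16\ell N2^{-8\ell}\le\frac1{2N}.$$

Outside this event, every $y\ne x^k$ satisfies $U(y)-U(x^k)<k\varepsilon\,h(x^k,y)+\varepsilon\le\eta\,h(x^k,y)$. ∎

*Proof of Theorem 1.* Theorem 2 gives the lower bound. For the upper bound, assume $R(a)<\infty$ and put $r=\max\{1,R(a)\}$.

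*Case 1.* Here $a=b$, so (1) gives (B). Lemma 1 gives (A), since $a(1+\ell)\le\eta/2$.

*Case 2.* Delete all couplings between workers at distance more than $r$. The reduced utility satisfies (B) trivially. By Lemma 1, it satisfies (A) with slack $\eta/2$ in place of $\eta$. Run Algorithm 1 on it with that slack. By (1), each worker loses budget at most $\eta/4$. A deviation by $m$ workers therefore changes the deleted terms by at most $\eta m/2$. So an $\eta/2$-stable output for the reduced utility is $\eta$-stable for $U$.

*Case 3.* Lemma 1 gives (A). Condition (B) holds because $r\ge1$ and coupled workers are adjacent.

In each case, Proposition 2 and the round count $O(r\ell^3)$ complete the proof. ∎

**Remark 1 (Reflective followers).** The phases of step 2 do not need exact optimisation. A block can start from $z=x$, sample revisions, and keep one only if its score is strictly higher. This is SRMA with risk $v_B^*-v_B(z)$. Suppose that, while this risk is positive, each proposal is accepted with conditional probability at least $c_1$, and an accepted proposal removes at least a fraction $c_2$ of the risk in expectation. These are the geometric-rate assumptions of Chen et al. The expected risk after $n$ proposals is then at most $(1-c_1c_2)^nv_B^*$, so $\lceil\ln8/(c_1c_2)\rceil$ proposals per phase suffice.

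### 3.5 Worker-by-Worker Settling Times

Theorem 2 gives a separate lower bound for each worker. On two-way networks, one protocol approaches all of them at once. A worker that has settled on its action continues to pass messages and to compute for others.

**Theorem 3 (Individual Settling Times).** Under Assumption 1, let $H$ be two-way and connected, and put $a=\eta/(100\ell^4)$. There is a protocol such that, with probability at least $1-1/(2N)$,

- the final profile is an $\eta$-equilibrium, and
- every worker $i$ holds its final action from round $O((r_i(a)+1)\ell^2)$ onwards.

The protocol uses private randomness and needs no advance knowledge of $H$ or $\kappa$.

*Proof.* **The protocol.** Start from any profile $x^0$. For each scale $s=1,2,4,\dots,2^\ell$ in turn, run $2\ell+1$ phases. In this proof, put

$$k=(\ell+1)(2\ell+1),\qquad\varepsilon=\eta/(k+1),\qquad\lambda_q=q\varepsilon.$$

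Let $U^{(s)}$ be $U$ without the couplings between workers at distance more than $2s$. In phase $q$, at scale $s$, draw fresh $(2s,192s\ell)$-blocks. Each block maximises $U^{(s)}(\cdot)-\lambda_qh(x^{q-1},\cdot)$ over its own actions. No retained term joins two blocks. So the combined profile $x^q$ maximises this function among all profiles that agree with $x^{q-1}$ outside the blocks.

The construction in Lemma 2 and the revisions can be computed by flooding to distance $O(s\ell)$. Scale $s$ therefore ends by round $O(s\ell^2)$.

**The good event.** Connectivity gives $r_i(a)<N$. Let $s_i$ be the first scale with $s_i\ge r_i(a)$. By Lemma 2, each phase at that scale puts $I_{s_i}(i)$ inside one block with probability at least $1/2$. So with probability at least $1-N2^{-2\ell-1}\ge1-1/(2N)$, every worker has such a phase.

Assume this event. Fix $i$ and such a phase $t$, and put $Y=I_{s_i}(i)$ and $Z=V\setminus Y$. If $i$ has a deviation from $x^k$ that gains more than $\eta=\lambda_{k+1}$, let $x^{k+1}$ be the result of that deviation. Otherwise put $x^{k+1}=x^k$. Let $S$ be the set of workers in $Y$ that change at some step $q\in\{t+1,\dots,k+1\}$. Both conclusions follow if we show $i\notin S$.

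**A light subset cannot move.** Suppose $i\in S$. By (1), some nonempty $A\subseteq S$ satisfies

$$\omega:=w\big(A,(S\cup Z)\setminus A\big)\le a|A|.$$

Let $\varphi(z_A)$ be the sum of the terms of $U$ inside $A$ and the terms joining $A$ to $Y\setminus S$. The workers in $Y\setminus S$ are evaluated at $x^t$, where they stay from step $t$ onwards. All these terms occur in $U^{(s)}$ for $s\ge s_i$, because $Y$ has diameter at most $2s_i$. The other terms involving $A$ have total budget at most $\omega$. So, with $Y\setminus S$ at $x^t$, the effect on $U^{(s)}$ or $U$ of a change confined to $A$ is within $2\omega$ of its effect on $\varphi$.

Let $m_q$ count the members of $A$ that change at step $q$, and put $m=\sum_{q>t}m_q\ge|A|$. Compare $x^q$ with the profile in which these changes are undone. Optimality of $x^q$, or the choice of $x^{k+1}$ at the last step, gives

$$\varphi(x^q_A)-\varphi(x^{q-1}_A)\ge\lambda_qm_q-2\omega.$$

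There are at most $k$ such steps. Summing over them,

$$\varphi(x^{k+1}_A)-\varphi(x^t_A)\ge(\lambda_t+\varepsilon)m-2k\omega.$$

On the other hand, $A$ lay inside a block in phase $t$. Optimality of $x^t$ and the triangle inequality for $h$ show that switching $A$ from $x^t_A$ to $x^{k+1}_A$ raises $U^{(s_i)}$ by at most $\lambda_tm$. Hence

$$\varphi(x^{k+1}_A)-\varphi(x^t_A)\le\lambda_tm+2\omega.$$

Together these give $\varepsilon|A|\le2(k+1)a|A|$. Since $k+1\le7\ell^2$, we obtain $\eta\le98\ell^4a<\eta$, a contradiction. ∎

## 4 Worked Examples

**No communication.** By Definition 3, $R(a)=0$ exactly when every worker's total budget is at most $a$. Suppose the budget is $\kappa$ on each edge of a graph of maximum degree $d_{\max}$. Theorem 2 rules out zero-round protocols for every $\eta<2d_{\max}\kappa$. At $\eta=2d_{\max}\kappa$, it suffices for each worker to maximise $u_i$. The slack of Chen et al. is therefore exactly the best possible without communication.

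**Sparse couplings.** Here the maximum degree can be replaced by a density.

**Corollary 1.** Suppose $H$ is two-way, coupled workers are adjacent, and every $W\subseteq V$ contains total budget at most $\delta|W|$, where $\delta>0$. Then $T^*(\eta)=O((1+\delta/\eta)\log^4N)$.

*Proof.* Put $a=\eta/2$, $m=\lceil2\delta/a\rceil$ and $r=m\ell$. Suppose $S\ni i$ is $a$-forced by $V\setminus I_r(i)$, and let $A_q=S\cap I_q(i)$. For $q<r$, adjacency of coupled workers gives $w(A_q,A_{q+1}\setminus A_q)>a|A_q|$.

These sets of pairs are disjoint for different $q$. Summing $m$ consecutive inequalities gives $\delta|A_{q+m}|>ma|A_q|\ge2\delta|A_q|$. Thus $|A_r|>2^\ell\ge N$, which is impossible. So $R(a)\le r$, and case 3 of Theorem 1 applies. ∎

The linear dependence on $\delta/\eta$ is needed. On a path with budget $\kappa$ per edge, the first $m<N$ workers are $a$-forced by the rest whenever $\kappa>am$. Hence $T^*(\eta)\ge\min\{2\kappa/\eta,N\}-1$.

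**Feed-forward pipelines.** Divide the workers into stages $V_1,V_2,\dots$. Each worker can message everyone in its own stage and the next stage, and nothing travels backwards. Only workers in the same or consecutive stages are coupled, and budgets inside a stage are arbitrary. Running the stages in order takes time proportional to their number. If forward couplings are weak, this is unnecessary.

**Corollary 2.** If each worker's total budget to the next stage is at most $\theta>0$, then $T^*(800\,\theta\ell)=O(\log^4N)$, whatever the number of stages.

*Proof.* Let $i\in V_t$, and regard stages with nonpositive index as empty. The view $I_\ell(i)$ consists of stages $t-\ell,\dots,t$. Suppose $S\ni i$ is $2\theta$-forced by its complement, and put $A_q=S\cap(V_q\cup\dots\cup V_t)$. For $t-\ell<q\le t$, the forcing condition gives

$$2\theta|A_q|<\theta|S\cap V_{q-1}|+\theta|S\cap V_t|.$$

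Since $S\cap V_t\subseteq A_q$, we get $|A_{q-1}|>2|A_q|$. Thus $|S|>2^\ell\ge N$, which is impossible. So $R(2\theta)\le\ell$, and case 1 of Theorem 1 applies. ∎

## 5 Conclusion

For pairwise-coupled teams, the grounding radius determines coordination time on every network, up to the factors in Theorem 1. A large radius yields two environments that defeat every fast protocol. A small radius makes every subteam decomposable, and priced re-decomposition then reaches a stable profile. On connected two-way networks, the radius also governs when each individual worker can settle, with the larger loss in level stated in Theorem 3.

**Limitations.** The bounds count communication rounds. A block may be large, its optimisation may be computationally hard, and messages may exceed an LLM's context. We assume exact verifiers and pairwise couplings, and we give no efficient method for computing the radius. The characterisation is worst-case over payoffs within the budgets, so a particular task may be easier. Because $R$ can jump as its level changes, the bounds in cases 1 and 2 of Theorem 1 match only after the stated change of slack. We do not know whether the logarithmic loss of slack on directed networks is necessary, or whether Theorem 3 extends to them.
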